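\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Distributed Node-Exclusive Scheduling in Logarithmically Many Rounds: Bounded-Degree Networks with Independent Fading and Outage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure control of a fading multihop network needs a new maximum weight schedule whenever the channels change. We determine how many rounds of message passing this takes, for networks of bounded degree with node-exclusive interference. Link rates are independent across links and slots. Each rate is zero with positive probability, and otherwise has a light-tailed density that is nonincreasing up to a constant factor. Rayleigh fading with an arbitrarily small blockage probability is an example. On every such network, $O(\log(1/\epsilon))$ rounds per slot support a fraction $1-\epsilon$ of the capacity region, whatever the size or topology. Earlier guarantees for general topologies need a number of rounds at least polynomial in $1/\epsilon$. With $n$ links, $O(\log n)$ rounds produce the exact maximum weight schedule with high probability. Both orders are necessary on a ring. A number of rounds logarithmic in the backlog gives throughput optimality. The proofs rest on exponential decay of correlations for the maximum weight matching, which we establish for these rate laws on all graphs of bounded degree.
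\end{abstract}

\section{Introduction and Literature Review}
In a multihop wireless network, links that share a node compete for the medium, and the rate of each link changes with fading. Backpressure control resolves this competition optimally for throughput \cite{TE,GNT}. Each link gets a price, computed from queue lengths, and the network activates the matching that maximizes the sum of price times current rate. This is a global computation, and its answer expires when the channels change. A distributed network has time for only a few rounds of messages before then.

Applications also ask for Quality-of-Service (QoS), such as a bound on end-to-end mean delay. Krishnan and Sharma \cite{KS} build such requirements into the prices through state dependent flow weights. They solve the resulting optimization at review instants, separated by periods logarithmic in the backlog, during which the channels are held fixed. A heavy traffic analysis of a per-slot version is given in \cite{KS2}. The stability analysis in \cite{KS} treats the optimization as solved exactly. The distributed gradient iteration used to solve it is approximate, however, and visits all the links in turn. This leaves a basic question. Can a network compute a good enough schedule in logarithmic time, using only messages between neighbours?

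The known guarantees are much weaker than this. Greedy matching secures half the capacity region \cite{LS}. For static channels, a schedule can be improved over many slots \cite{MSZ}, and a fraction $k/(k+2)$ of the region is attained with $O(k)$ rounds per slot \cite{SBS}. These methods rely on the previous schedule remaining good, which fails under fast fading. Algorithms that start afresh can approximate the maximum weight matching within $1-\epsilon$, in a number of rounds polynomial in $1/\epsilon$ \cite{Harris}. For arbitrary weights, order $1/\epsilon$ rounds are unavoidable. Belief propagation is exact on bipartite graphs, and for randomly perturbed weights its iteration count has tail bounds polynomial in the size of the graph \cite{BCMR}.

Fading makes the weights random, and random optimization problems can have decaying correlations \cite{Aldous,GNS,GGW}. For matchings at positive temperature, decay holds on all graphs of bounded degree \cite{vdB,BGKNT}, but the bounds degenerate as one approaches the optimum. For the optimum itself, Krishnan and Ray \cite{KR} prove uniqueness of the ground state on $\mathbb{Z}^d$. For exponentially distributed weights, Lam and Sen \cite{LamSen} prove exponential decay on locally tree-like graphs, and polynomial decay on graphs of degree at most three. We know of no earlier exponential rate on general graphs of bounded degree. This case matters because wireless networks have many short cycles.

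Our contributions are listed below. They assume node-exclusive interference, bounded degree, and the independent fading with outage of Assumption \ref{A}.
\begin{itemize}
\item Deleting a link or a node changes the maximum weight matching only within a distance that has an exponential tail, uniformly over graphs and prices (Lemma \ref{short}). The outage probability may be arbitrarily small, so the usable links may well percolate.
\item A local algorithm supports a fraction $1-\epsilon$ of the capacity region with $O(\log(1/\epsilon))$ rounds per slot, independent of network size. Its backlog bound is twice the standard drift bound for centralized backpressure. A variant whose number of rounds is logarithmic in the backlog is throughput optimal. Both results allow the flow weights of \cite{KS} (Theorems \ref{main} and \ref{queue}).
\item With $n$ links, $O(\log n)$ rounds give the exact centralized schedule with high probability, for any prices (Theorem \ref{main}).
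\item On a ring, $\Omega(\log(1/\epsilon))$ and $\Omega(\log n)$ rounds are necessary for these two tasks. This holds even if all nodes know the statistics and the whole past of the network (Theorem \ref{lower}).
\end{itemize}
We use the cavity recursion of \cite{Aldous,GNS}, disagreement paths as in \cite{vdB}, and the drift method of \cite{GNT,LS}. The new ingredient is Lemma \ref{stop}: a disagreement path that reaches a node ends there with probability bounded away from zero. Its proof needs outage, so our results do not contain those of \cite{LamSen}, where the weights are always positive.

Section II gives the model and Section III the algorithm. Section IV shows that the optimal schedule is local. Section V deduces the throughput and delay guarantees, Section VI proves the lower bounds, and Section VII concludes.

\section{System Model and Problem Formulation}
The network is a finite graph $G=(V,E)$ with $n$ links. At most $\Delta\geq2$ links meet at a node. Parallel links are allowed, so the two directions between a pair of nodes may be separate links. Distances are hop counts, ignoring direction. Links that share a node cannot transmit together, so a schedule is a matching.

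Time is slotted. If link $e$ is scheduled in slot $t$, it can carry $\mu_e(t)$ units of data. The rates are independent across links and i.i.d.\ across slots. Different links may have different laws.

\begin{assumption}\label{A}
There are $q\in(0,1)$ and $K\geq1$ such that, for every link, $\Prob(\mu_e=0)\geq q$ and the rest of the law has a density $\varphi_e$ on $(0,\infty)$ with
\begin{align}
\varphi_e(x')\leq K\varphi_e(x)\quad\text{for }0<x\leq x'. \label{mono}
\end{align}
Further, $\E\mu_e\geq1/K$ and $\E\exp(\mu_e/K)\leq2$.
\end{assumption}

Any bounded unimodal density with a positive limit at zero satisfies (\ref{mono}). Under Rayleigh fading the signal-to-noise ratio $\gamma$ is exponential, and each of the following rates has such a density on $(0,\infty)$ and satisfies Assumption \ref{A}:
\begin{itemize}
\item $\log(1+\gamma)$, on a link that is blocked with some positive probability, independently of $\gamma$;
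\item $[\log(1+\gamma)-c_0]^+$, where $c_0>0$ is an overhead;
\item $[\log(\gamma/\gamma_0)]^+$, the water-filling rate.
\end{itemize}
The rate $\log(1+\gamma)$ with no outage at all is not covered. We write
\begin{align*}
\xi=Kq^{1-\Delta}\geq 1.
\end{align*}
The letter $C$ denotes constants that depend only on $q$, $K$ and $\Delta$.

A \emph{price vector} is any $y\in[0,\infty)^E$. The \emph{weight} of link $e$ is $w_e=y_e\mu_e$, and $w(I)$ is the total weight of a set of links $I$. For $H\subseteq E$, let $W(H)$ be the largest weight of a matching in $H$. Let $M(H)$ be the matching that attains it using only links of positive weight. This matching is almost surely unique, because positive weights have densities. We write $H-x$ for $H$ without the links at node $x$, and $H-e$ for $H$ without link $e$. Put $h(y)=\E W(E)$.

Flow $f$ follows a fixed route of $\ell_f$ links. Its arrivals $A^f(t)$ are i.i.d.\ across slots and independent of the rates, with mean $\lambda_f>0$ and finite variance. Let $Q_k^f$ be its backlog waiting for the $k$th link, and $s_k^f$ the service offered to this backlog. Then
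\begin{align}
Q_k^f(t+1)=(Q_k^f-s_k^f)^++\min(Q_{k-1}^f,s_{k-1}^f), \label{dyn}
\end{align}
with the right side evaluated at time $t$. For $k=1$ the last term is replaced by $A^f(t)$. The initial state is fixed. Set $Q_{\ell_f+1}^f=0$, $Q^f=\sum_kQ_k^f$ and $\|Q\|=\sum_fQ^f$.

The \emph{weighted backpressure prices} are
\begin{align}
y_e=\max_{(f,k)\text{ on }e}\omega_f(Q^f)\,(Q_k^f-Q_{k+1}^f)^+, \label{price}
\end{align}
with $y_e=0$ on a link that carries no flow. A scheduled link serves a pair $(f,k)$ that attains the maximum. We assume that there are constants $0<c_f\leq\bar c$ and $b\geq0$ with
\begin{align}
0\leq\omega_f(x)\leq\bar c,\qquad x\,|\omega_f(x)-c_f|\leq b \label{omega}
\end{align}
for all $x\geq0$. Constant weights satisfy this with $b=0$. The weights $1+a_1/(1+e^{-a_2(x-\bar x)})$ of \cite{KS} satisfy it with $c_f=1+a_1$.

The centralized policy schedules $M(E)$ in each slot. In the distributed setting, a node starts the slot knowing the prices and current rates of its own links. In one \emph{round}, every node may send a message to each neighbour. We count rounds, and do not restrict message length. We want to match the centralized policy using as few rounds as possible.

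\section{Local Matching and Distributed Implementation}
Let $B_r(e)$ be the set of links with both ends within distance $r$ of the ends of $e$. Let $\partial_r(e)$ be the set of links with exactly one end within that distance. Then $|\partial_r(e)|\leq2\Delta^{r+1}$.

\subsection{The View of a Link}
Each link $e$ with $y_e>0$ solves the matching problem on a set of nearby links $U_e$, called its \emph{view}. The view depends on the prices but not on the rates. We use three choices.

\emph{Plain view:} $U_e=B_r(e)$.

\emph{Capped view:} let $j=\lfloor\log_2y_e\rfloor$ and $\Gamma=e^{r/(3\xi)}$. Then
\begin{align*}
U_e=B_r(e)\cap E_j,\qquad E_j=\{g\in E:y_g<2^{j+1}\Gamma\}.
\end{align*}
Thus $e$ ignores links whose prices are far above its own. Any conflicts that result are settled in the last step of the algorithm.

\emph{Adaptive view:} $U_e=B_{r_e}(e)$, where $r_e$ is the least $r\geq0$ such that $y_g\leq e^{r/(2\xi)}$ for all $g\in\partial_r(e)$.

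\subsection{Algorithm Description}
\begin{algorithm}[h]
\caption{Local Matching (LM), run in every slot}
\begin{algorithmic}[1]
\State Nodes forward prices and current rates until both ends of each link $e$ know $U_e$ and its weights.
\State Link $e$ \emph{bids} if $y_e>0$ and $e\in M(U_e)$.
\State Each node picks its heaviest bidding link, if any.
\State A link transmits if both its ends pick it.
\end{algorithmic}
\end{algorithm}

The output is always a matching, which we denote by $I$. With plain or capped views, step 1 takes $r+1$ rounds, and announcing the picks takes one more. With adaptive views and the prices (\ref{price}), the total is at most
\begin{align}
2\xi\log(1+\bar c\|Q\|)+3. \label{rounds}
\end{align}
No node needs to know $\|Q\|$, the arrival rates or the rate laws. An upper bound on $\xi$ is enough, since $K$ may be increased. For fixed $r$, message lengths and computation depend on the size of a ball of radius $r+2$, and not on $n$.

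\section{Locality of the Optimal Schedule}
In this section the prices are arbitrary but fixed, and $H,H'$ are deterministic sets of links. The disagreement
\begin{align*}
D=M(H)\,\triangle\,M(H')
\end{align*}
is a disjoint union of alternating paths and cycles. A node is \emph{on} $D$ if it meets a link of $D$. It is an \emph{end} of $D$ if it meets exactly one.

\begin{lem}\label{stop}
For all $H,H'\subseteq E$ and every node $x$,
\begin{align*}
\Prob(x\text{ is on }D)\leq\xi\,\Prob(x\text{ is an end of }D).
\end{align*}
\end{lem}
\begin{proof}
Number the links at $x$ as $1,\dots,d$, and let $u_i$ be the other end of link $i$. Condition on the weights of all other links. Define
\begin{align*}
a_i=W(H-x)-W(H-x-u_i)\geq0
\end{align*}
if $i\in H$, and $a_i=\infty$ otherwise. Define $a_i'$ in the same way from $H'$. These numbers do not depend on $w_1,\dots,w_d$.

For $z\in[0,\infty]^d$, let $J(z)$ be the index maximizing $w_i-z_i$ if the maximum is positive, and let $J(z)=0$ otherwise. Ties at a positive value have probability zero. The best matching in $H$ that leaves $x$ uncovered has weight $W(H-x)$. The best one that uses link $i$ has weight $W(H-x)+w_i-a_i$. So $J(a)$ is the link of $M(H)$ at $x$, with $0$ meaning that there is none. Hence $x$ is on $D$ when $J(a)\neq J(a')$, and is an end when exactly one of $J(a),J(a')$ is $0$.

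Let $L_i=(\min(a_i,a_i'),\max(a_i,a_i')]$ and $\pi_i=\Prob(w_i\in L_i)$. The interval $L_i$ does not contain $0$, and (\ref{mono}) is unaffected by rescaling. Therefore
\begin{align}
\Prob(w_i\in L_i+s)\leq K\pi_i\quad\text{for all }s\geq0. \label{shift}
\end{align}
If $y_i=0$, both sides are zero.

Change $a$ into $a'$ one coordinate at a time. At the $i$th step, let $Z$ be the maximum of $0$ and the current values $w_j-z_j$, $j\neq i$. Then $Z\geq0$ is independent of $w_i$. Almost surely, $J$ changes at this step only if $w_i\in L_i+Z$. By (\ref{shift}),
\begin{align}
\Prob(J(a)\neq J(a'))\leq K\sum_i\pi_i. \label{pass}
\end{align}

Now consider the event that $w_i\in L_i$ and $w_j=0$ for all $j\neq i$. On this event, one of $J(a),J(a')$ is $i$ and the other is $0$. These events are disjoint for different $i$, so
\begin{align}
\Prob(x\text{ is an end of }D)\geq q^{\Delta-1}\sum_i\pi_i. \label{end}
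\end{align}
Compare (\ref{pass}) with (\ref{end}) and remove the conditioning.
\end{proof}

A path has only two ends, so Lemma \ref{stop} limits how far it can go.

\begin{lem}\label{short}
Let $H'\subseteq H$, and suppose that all links of $H\setminus H'$ meet one node $v$. Then $\E|D|\leq2\xi$. For every $r\geq0$, the expected number of nodes on $D$ at distance more than $r$ from $v$ is at most $2\xi e^{-r/\xi}$.
\end{lem}
\begin{proof}
Suppose a component $P$ of $D$ has no link of $H\setminus H'$. Then $M(H)\triangle P$ and $M(H')\triangle P$ are matchings in $H$ and $H'$, with the same total weight as $M(H)$ and $M(H')$. This contradicts uniqueness. So every component has a link of $H\setminus H'$. Such a link belongs to $M(H)$ and meets $v$, so there is at most one. Hence $D$ is empty, or is a single path or cycle through $v$.

In particular, $D$ has at most two ends. Summing Lemma \ref{stop} over all nodes, the expected number of nodes on $D$ is at most $2\xi$. The number of links is no larger.

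For $k\geq1$, let $T_k$ be the expected number of ends at distance at least $k$ from $v$. Let $S_k$ be the expected number of nodes on $D$ at distance exactly $k$. The part of $D$ between $v$ and an end at distance at least $k$ contains a node at distance exactly $k$. The parts leading to two different ends share only $v$. Thus $T_k\leq S_k$. Summing Lemma \ref{stop} over the nodes at distance $k$ gives
\begin{align*}
T_k\leq S_k\leq\xi(T_k-T_{k+1}).
\end{align*}
So $T_{k+1}\leq(1-1/\xi)T_k$. Since $T_1\leq2$, we get $T_{r+1}\leq2e^{-r/\xi}$. Finally, sum Lemma \ref{stop} over the nodes at distance more than $r$.
\end{proof}

Restricting to a ball deletes many links at once, and their number may grow much faster than $e^{r/\xi}$. A union bound over them would then fail. We avoid it by following disagreement paths from the centre of the ball outwards.

\begin{lem}\label{ball}
Let $e\in H$, and suppose that $y_g\leq Y$ for all $g\in H\cap\partial_r(e)$. Then
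\begin{align*}
\E\big[w_e\mathbf{1}\{e\in M(H)\triangle M(H\cap B_r(e))\}\big]\leq CYe^{-r/(2\xi)}.
\end{align*}
\end{lem}
\begin{proof}
We may assume $y_e>0$. Let $u,v$ be the ends of $e$, and put $\partial=H\cap\partial_r(e)$. For $\tau\in[0,1]$, multiply the prices on $\partial$ by $\tau$, and write $W_\tau$ and $M_\tau$ for the resulting optima. Define
\begin{align*}
\theta(\tau)=W_\tau(H-e)-W_\tau(H-u-v)\geq0.
\end{align*}
This does not depend on $w_e$. Almost surely, $e\in M(H)$ if and only if $w_e>\theta(1)$. At $\tau=0$, the problem splits into the ball and its exterior. So $e\in M(H\cap B_r(e))$ if and only if $w_e>\theta(0)$.

By (\ref{mono}), $x\varphi_e(x)\leq K\int_0^x\varphi_e\leq K$. The density of $w_e$ satisfies the same bound. Integrating over $w_e$ between the two thresholds, the expectation in the lemma is at most
\begin{align}
K\,\E|\theta(1)-\theta(0)|\leq K\int_0^1\E|\theta'(\tau)|\,d\tau. \label{interp}
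\end{align}
Here we used that $\theta$ is continuous and piecewise linear.

Fix $\tau\in(0,1)$. Almost surely the optima at $\tau$ are unique, and then the derivative of $W_\tau(\cdot)$ is $\sum y_g\mu_g$ over $g\in\partial\cap M_\tau(\cdot)$. Let
\begin{align*}
D_1&=M_\tau(H-e)\triangle M_\tau(H-u),\\
D_2&=M_\tau(H-u)\triangle M_\tau(H-u-v).
\end{align*}
It follows that
\begin{align}
|\theta'(\tau)|\leq Y\sum_{i=1}^2\sum_{g\in\partial\cap D_i}\mu_g. \label{deriv}
\end{align}

Lemma \ref{short} holds for all prices, so it applies to $D_1$ with centre $u$ and to $D_2$ with centre $v$. Each link of $\partial$ has an end at distance more than $r$ from both $u$ and $v$. Each node meets at most two links of $D_i$. Hence $\E|\partial\cap D_i|\leq4\xi e^{-r/\xi}$.

For $R>0$, the bound $\mu_g\leq2Ke^{\mu_g/(2K)}$ and Assumption \ref{A} give $\E[\mu_g\mathbf{1}\{\mu_g>R\}]\leq4Ke^{-R/(2K)}$. Therefore
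\begin{align*}
\E\sum_{g\in\partial\cap D_i}\mu_g\leq4\xi Re^{-r/\xi}+8K\Delta^{r+1}e^{-R/(2K)}.
\end{align*}
Take $R=2K(r+1)(1+\log\Delta)$. The right side is then at most $C(r+1)e^{-r/\xi}\leq Ce^{-r/(2\xi)}$. Substituting in (\ref{deriv}) and (\ref{interp}) completes the proof.
\end{proof}

We can now bound the error of the algorithm.

\begin{thm}\label{main}
Under Assumption \ref{A}, there is a constant $C_1=C_1(q,K,\Delta)\geq1$ such that, for every network of degree at most $\Delta$ and every price vector, the output $I$ of LM satisfies the following.
\begin{enumerate}
\item[(a)] With plain views, $\Prob(I\neq M(E))\leq\xi n^2e^{-r/\xi}$.
\item[(b)] With capped views, $\E w(I)\geq(1-C_1e^{-r/(6\xi)})\,h(y)$.
\item[(c)] With adaptive views, $\E w(I)\geq h(y)-C_1n$.
\end{enumerate}
\end{thm}
\begin{proof}
Call a link \emph{wrong} if it bids and is not in $M(E)$, or is in $M(E)$ and does not bid. Links of price zero are never wrong.

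Let $e\in M(E)\setminus I$. Either $e$ is wrong, or it lost to an adjacent bidder of at least its weight. That bidder is not in $M(E)$, so it is wrong, and it is adjacent to at most two links of $M(E)$. Hence
\begin{align}
W(E)-w(I)\leq2\sum_{e\text{ wrong}}w_e. \label{loss}
\end{align}

(a) Fix $e$, and delete the links of $\partial_r(e)$ from $E$ one at a time. After the last deletion, the optimal matching agrees with $M(B_r(e))$ on the ball. So $e$ can be wrong only if its status changes at some deletion. Apply Lemma \ref{short} with $v$ the outer end of the deleted link. Both ends of $e$ are at distance more than $r$ from $v$, so a change has probability at most $\xi e^{-r/\xi}$. There are at most $n$ deletions for each of $n$ links. If no link is wrong, then $I=M(E)$.

(b) Let $j=\lfloor\log_2y_e\rfloor$. If $e$ is wrong, one of the following events occurs:
\begin{align*}
F_e&=\{e\in M(E)\triangle M(E_j)\},\\
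F_e'&=\{e\in M(E_j)\triangle M(E_j\cap B_r(e))\}.
\end{align*}
All prices in $E_j$ are at most $2\Gamma y_e$. By Lemma \ref{ball},
\begin{align}
\E[w_e\mathbf{1}_{F_e'}]\leq C\Gamma y_ee^{-r/(2\xi)}=Cy_ee^{-r/(6\xi)}. \label{near}
\end{align}

For $F_e$, we use that $E_j$ is the same for all links with the same $j$. Delete the links of $E\setminus E_j$ one at a time. Lemma \ref{short} gives
\begin{align*}
\E|M(E)\triangle M(E_j)|\leq2\xi\,|E\setminus E_j|.
\end{align*}
Multiply by $2^{j+1}$ and sum over $j\in\mathbb{Z}$. This yields
\begin{align*}
\sum_ey_e\Prob(F_e)\leq2\xi\sum_g\ \sum_{j:\,2^{j+1}\leq y_g/\Gamma}2^{j+1}\leq\frac{4\xi}{\Gamma}\sum_gy_g.
\end{align*}
Since $\E\mu_e^2\leq C$, the Cauchy--Schwarz inequality gives
\begin{align}
\sum_e\E[w_e\mathbf{1}_{F_e}]\leq C\Gamma^{-1/2}\sum_ey_e=Ce^{-r/(6\xi)}\sum_ey_e. \label{far}
\end{align}
The links can be split into fewer than $2\Delta$ matchings, so $h(y)\geq\sum_ey_e/(2\Delta K)$. Combining this with (\ref{loss}), (\ref{near}) and (\ref{far}) proves (b).

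(c) The radius $r_e$ depends only on the prices. Lemma \ref{ball}, with $H=E$ and $Y=e^{r_e/(2\xi)}$, gives $\E[w_e\mathbf{1}\{e\text{ wrong}\}]\leq C$. Now use (\ref{loss}).
\end{proof}

\section{Throughput Optimality and Delay}
Let $\nu_e(\lambda)=\sum_{(f,k)\text{ on }e}\lambda_f$ be the traffic offered to link $e$.

\begin{definition}
The network is stable if $\limsup_T\frac1T\sum_{t<T}\E\|Q(t)\|<\infty$. The capacity region $\Lambda$ is the set of $\lambda\geq0$ such that $\sum_ey_e\nu_e(\lambda)\leq h(y)$ for all $y\geq0$.
\end{definition}

This is the usual capacity region, written through its support function. No policy, centralized or not, is stable outside it \cite{GNT}. Define
\begin{align*}
\Psi(Q)&=\sum_f\frac{c_f\lambda_f}{\ell_f}Q^f,\qquad
\overline\Psi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\Psi(Q(t)),\\
b_0&=\frac{\bar c}{2}\sum_f\E(A^f)^2+\bar c\sum_e\E\mu_e^2+2b\sum_e\E\mu_e.
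\end{align*}
If $\overline\Psi$ is finite, the network is stable. By Little's law, in steady state $\overline\Psi$ is the sum of the end-to-end mean delays of the flows, with weights $c_f\lambda_f^2/\ell_f$.

\begin{thm}\label{queue}
Let Assumption \ref{A} hold. In (a) and (b), let the prices be (\ref{price}) with weights satisfying (\ref{omega}), and let $\lambda\in(1-\epsilon)\Lambda$ with $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] With capped views and $r\geq6\xi\log(2C_1/\epsilon)$, LM gives $\overline\Psi\leq2b_0/\epsilon$.
\item[(b)] With adaptive views, LM gives $\overline\Psi\leq2(b_0+C_1n)/\epsilon$. This version does not depend on $\epsilon$, so it is throughput optimal. Its number of rounds is at most (\ref{rounds}).
\item[(c)] Let the prices be any function of the past, and let $0<\delta<1$. Use plain views with $r\geq\xi\log(\xi n^2T/\delta)$. On the same arrivals and rates, LM and the centralized policy have identical trajectories over $T$ slots with probability at least $1-\delta$.
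\end{enumerate}
\end{thm}
\begin{proof}
Condition on the past. The prices are then fixed, and the current rates are independent of them. By Theorem \ref{main},
\begin{align*}
\E w(I)\geq(1-\epsilon/2)h(y)-\beta,
\end{align*}
where $\beta=0$ in case (a) and $\beta=C_1n$ in case (b).

Let $y^0$ be the prices (\ref{price}) with $\omega_f$ replaced by $c_f$. By (\ref{omega}), $|y_e-y_e^0|\leq b$, so $h(y)\geq h(y^0)-b\sum_e\E\mu_e$. Also, the pair served on a scheduled link $e$ has $c_f(Q_k^f-Q_{k+1}^f)\geq y_e-b$.

Consider the Lyapunov function $\mathcal{L}=\frac12\sum_{f,k}c_f(Q_k^f)^2$. For nonnegative $x,s,a$,
\begin{align*}
((x-s)^++a)^2\leq x^2+s^2+a^2+2x(a-s).
\end{align*}
Apply this to (\ref{dyn}), bounding the input to each relay queue by $s_{k-1}^f$. With the estimates above, the drift of $\mathcal{L}$ is at most
\begin{align}
b_0+\beta+\sum_fc_f\lambda_fQ_1^f-(1-\epsilon/2)h(y^0). \label{drift}
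\end{align}
Since $\lambda/(1-\epsilon)\in\Lambda$ and $(1-\epsilon/2)/(1-\epsilon)\geq1+\epsilon/2$,
\begin{align*}
(1-\epsilon/2)h(y^0)&\geq(1+\epsilon/2)\sum_ey_e^0\nu_e(\lambda)\\
&\geq\sum_{f,k}c_f\lambda_f\Big(1+\frac{\epsilon k}{2\ell_f}\Big)(Q_k^f-Q_{k+1}^f)\\
&=\sum_fc_f\lambda_fQ_1^f+\frac{\epsilon}{2}\Psi(Q).
\end{align*}
So (\ref{drift}) is at most $b_0+\beta-\epsilon\Psi(Q)/2$. Taking expectations and summing over $t$ proves (a) and (b).

For (c), the two systems have the same prices until their schedules first differ. Apply Theorem \ref{main}(a) in each slot and take a union bound.
\end{proof}

The same drift argument gives $b_0/\epsilon$ for the centralized policy. Part (c) carries over finer QoS properties. Any event concerning per-flow delays, deadlines or jitter in the first $T$ slots has the same probability under LM as under the centralized policy, up to $\delta$.

Theorem \ref{queue} does not charge for the time spent on messages. If each round takes a small fraction $\sigma$ of a slot, capped views scale all rates by $1-(r+2)\sigma$. Taking $r=\lceil6\xi\log(1/\sigma)\rceil$ then loses a fraction $O(\sigma\log(1/\sigma))$ of the capacity region in total.

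\section{Lower Bounds}
\begin{definition}
A policy is $r$-local if it always schedules a matching, and the decision of each link $e$ is a function of the current rates in $B_r(e)$, the entire past of the network, and shared random bits.
\end{definition}

Such a policy may be designed for the given topology and statistics. Every protocol with $r$ rounds per slot is $(r+1)$-local.

Consider a ring of $n$ links with a common rate law, and one single-hop flow on each link. By rotational symmetry, the vector with all entries $h(\mathbf{1})/n$ lies on the boundary of $\Lambda$.

\begin{thm}\label{lower}
For each rate law satisfying Assumption \ref{A}, there is $\kappa>0$ such that the following hold on this ring, for all $r\geq0$ and $n\geq2r+5$.
\begin{enumerate}
\item[(a)] If every flow has rate $(1-\epsilon)h(\mathbf{1})/n$ with $\epsilon<e^{-\kappa(r+1)}$, then no $r$-local policy is stable.
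\item[(b)] With unit prices, an $r$-local policy schedules a maximum weight matching in a given slot with probability at most $\exp(-ne^{-\kappa(r+1)})$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $a>0$ with $\varphi(4a)>0$. By (\ref{mono}), $\varphi\geq\varphi_0:=\varphi(4a)/K$ on $(0,4a]$. In particular, $a\varphi_0<1$. Use unit prices, and condition on the past and the random bits.

Take a window of $2r+5$ consecutive links, numbered $-r-2,\dots,r+2$, where link $k$ joins nodes $k$ and $k+1$. The decision of link $0$ depends only on the inner rates $\mu_{-r},\dots,\mu_r$. Suppose that these have the form
\begin{align}
\mu_k=p_k+p_{k+1}, \label{form}
\end{align}
with $p_{-r}=a$ and $p_{-r+1},\dots,p_{r+1}\in[a,2a]$. The map from these variables to the inner rates has unit Jacobian. So this event has probability at least $(a\varphi_0)^{2r+1}$.

Given such inner rates, consider two cases.
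\begin{itemize}
\item \emph{Short:} links $\pm(r+1)$ have rate zero.
\item \emph{Long:} links $\pm(r+2)$ have rate zero, and (\ref{form}) extends to links $\pm(r+1)$ with $p_{-r-1},p_{r+2}\in[a,2a]$.
\end{itemize}
Each case has conditional probability at least $q^2(a\varphi_0)^2$.

In both cases, the component of link $0$ among the links of positive rate is a path with an even number of nodes. The weight of a matching in this path is the sum of $p_k$ over the nodes it covers. So the perfect matching of the path beats every other matching by at least $a$. In the short case it consists of links $-r,-r+2,\dots,r$. In the long case it consists of links $-r-1,-r+1,\dots,r+1$.

Link $0$ belongs to exactly one of these two matchings, but makes the same decision in both cases. Therefore, with probability at least
\begin{align*}
\eta=q^2(a\varphi_0)^{2r+3},
\end{align*}
one of the cases occurs and link $0$ disagrees with the perfect matching. Call this an error in the window. It costs at least $a$ on that component.

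The ring contains $m\geq n/(4r+10)$ windows with no links in common. Errors in different windows are independent under our conditioning, and their costs add. So the schedule is optimal with probability at most $e^{-m\eta}$, and its expected total rate is at most $h(\mathbf{1})-ma\eta$. Since $h(\mathbf{1})\leq n\E\mu$, we can choose $\kappa$, depending only on the law, so that
\begin{align*}
m\eta\geq ne^{-\kappa(r+1)},\qquad ma\eta\geq h(\mathbf{1})e^{-\kappa(r+1)}.
\end{align*}
The first inequality gives (b). In (a), the second shows that expected arrivals exceed expected service by a fixed positive amount in every slot. Hence $\E\|Q(t)\|$ grows linearly.
\end{proof}

The construction also shows what can happen for general joint laws of the rates. Set all $p_k=a$, let each window be short or long with probability $1/2$, and give all remaining links rate zero. An $r$-local policy then loses at least $a/2$ per window on average, out of at most $(2r+4)a$. Without a restriction such as Assumption \ref{A}, a loss of order $1/r$ cannot be avoided.

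\section{Conclusion}
We studied networks of bounded degree with node-exclusive interference and independent fading that satisfies Assumption \ref{A}. In the worst case over topologies, the fraction of capacity lost with $r$ rounds of messages per slot is $e^{-\Theta(r)}$. The exact centralized schedule takes $\Theta(\log n)$ rounds. A number of rounds logarithmic in the backlog, which is the order of the review period in \cite{KS}, is enough for throughput optimality.

The constants grow exponentially with the degree and deteriorate as the outage probability tends to zero. We do not know whether the same law holds for all prices when links are never in outage. Our argument also does not extend directly to larger interference sets, where disagreements can branch.

\end{document}
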